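# Multi-parameter regularization of nonlinear problems – lower and upper bounds for the number of Tikhonov minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonlinear ill-posed problems with $l$ data sets, Hein derived a bound for the Bregman error from a variational source condition. Tikhonov regularization attains this bound with weights that depend on $l$ unknown source constants. We determine the cost of not knowing them. We consider deterministic methods that are given a bound for one weighted sum of these constants and see the operators only through $N$ global Tikhonov minimizers and their images. In units in which Hein's bound equals $2$, the best worst-case error is $1+\sqrt l$ for $N=1$ and asymptotically $\sqrt l/N$ for $N\ll\sqrt l$. For $\sqrt l\ll N\ll l/\log l$ it exceeds $2$ by a term of order $l/N^2$. For convex domains and Hilbert data spaces, a tangential cone condition with known constant $\eta\le 1/2$ changes the order of the error to $1+\eta\sqrt l/N+\sqrt{l/N^3}$.

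MSC2020 classification: 47J06, 65J20, 65Y20, 90C26

Keywords: Nonlinear ill-posed problem, multi-parameter regularization, Bregman distance, parameter choice, lower bounds, tangential cone condition

## 1 Introduction

Suppose that an unknown $x^\dagger$ is observed through $l\ge2$ measurements $y_j^\delta\approx F_j(x^\dagger)$ with noise levels $\delta_j>0$. The operators $F_j:\mathcal D\subseteq\mathcal X\to\mathcal Y_j$ act between real Banach spaces and may be nonlinear. For a convex penalty $J$, Hein [9] studies the constrained problem

$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad \|F_j(x)-y_j^\delta\|\le\delta_j,\quad 1\le j\le l, \tag{1}$$

and the Tikhonov problem

$$T_\lambda(x):=J(x)+\sum_{j=1}^l\lambda_j\|F_j(x)-y_j^\delta\|^2\to\min,\qquad x\in\mathcal D. \tag{2}$$

Errors are measured by the Bregman distance $D(x,x^\dagger)=J(x)-J(x^\dagger)-\langle J'(x^\dagger),x-x^\dagger\rangle$. The source condition, modelled on [11], is

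$$|\langle J'(x^\dagger),x-x^\dagger\rangle|\le\gamma D(x,x^\dagger)+\sum_{j=1}^l\beta_j\|F_j(x)-F_j(x^\dagger)\| \tag{3}$$

with $0\le\gamma<1$ and $\beta_j\ge0$. For a solution $x^\delta$ of (1), the proof of [9, Theorem 3.1] gives

$$D(x^\delta,x^\dagger)\le\frac2{1-\gamma}\sum_{j=1}^l\beta_j\delta_j. \tag{4}$$

The same bound holds for (2) with $\lambda_j=\beta_j/(2\delta_j)$, but these weights are unknown. It is therefore proposed in [9, 10] to solve (2) repeatedly and to update

$$\lambda_j\leftarrow\lambda_j\max\left\{\|F_j(x)-y_j^\delta\|^\nu/\delta_j^\nu,\ \varepsilon_0\right\},\qquad \nu>0,\quad 0<\varepsilon_0<1. \tag{5}$$

Hein points out that this is expensive, since every step is a nonlinear minimization and the weights converge slowly.

We ask how far this procedure can be improved if (5) is replaced by an arbitrary deterministic rule and the minimizers may be post-processed in any way. Let a bound $M\ge\sum_j\beta_j\delta_j$ be given. Let $\mathcal E(N,l)$ be the best worst-case value of $(1-\gamma)D/M$ after $N$ minimizations, so that (4) corresponds to the value $2$. We prove

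$$\mathcal E(1,l)=1+\sqrt l,\qquad \mathcal E(N,l)\sim\frac{\sqrt l}N\quad(N\ll\sqrt l),\qquad \mathcal E(N,l)-2\asymp\frac l{N^2}\quad\Big(\sqrt l\ll N\ll\frac l{\log l}\Big).$$

In particular, let $\varepsilon\to0$ and $\varepsilon l/\log^2l\to\infty$. Then the number of minimizations needed for the value $2(1+\varepsilon)$ eventually lies between $0.8\sqrt{l/\varepsilon}$ and $(1+o(1))\sqrt{l/\varepsilon}$. We also find the influence of the nonlinearity. For convex $\mathcal D$, Hilbert spaces $\mathcal Y_j$ and a known tangential cone constant $\eta\le1/2$, reaching a sufficiently large constant value takes order $l^{1/3}+\eta\sqrt l$ minimizations.

Convergence theory for the constrained approach was developed further in [7], and for Tikhonov functionals with several data terms in [12]. A parameter choice for multiple observations is given in [6]. The number of reweighted minimizations has mainly been studied for the largest residual of linear problems. For maximum flows at fixed accuracy, Christiano et al. [4] obtained $l^{1/2}$ steps by multiplicative weights and $l^{1/3}$ steps by an additional energy argument, both up to logarithms. Ene and Vladu [5] need $O(l^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log l)$ steps for linear Chebyshev approximation; see [13] for vector-valued residuals. Mixtures of weighted minimizers of non-convex losses appear in [3]. We know of no earlier lower bounds, and no sharp upper bounds, for the cost of attaining (4) with nonlinear operators. Our results show that the exponent $1/3$ of the linear theory is lost for every fixed $\eta>0$.

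Section 2 defines the class of methods. Section 3 contains the lower bound and Section 4 the matching algorithm. The cone condition is treated in Section 5. Section 6 gives an example in which (5) cannot converge.

## 2 Assumptions and basic estimates

We fix $\gamma\in[0,1)$ and assume the following.

(H1) $x^\dagger\in\mathcal D$ and $\|F_j(x^\dagger)-y_j^\delta\|\le\delta_j$ for all $j$.

(H2) $J$ is convex and Fréchet-differentiable on $\mathcal X$, and (2) has a solution for every $\lambda\in(0,\infty)^l$.

(H3) Inequality (3) holds on $\mathcal D$, and $\sum_j\beta_j\delta_j\le M$ with $M>0$.

**Definition 2.1** *An $N$-step method is a deterministic procedure that knows the spaces, $\mathcal D$, $J$, $\gamma$, $M$, the data and the noise levels. It successively chooses at most $N$ weight vectors $\lambda^k\in(0,\infty)^l$. After each choice it receives a global minimizer $x_k$ of $T_{\lambda^k}$ and the values $F_j(x_k)$. Finally it returns some $\hat x\in\mathcal X$. We set*

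$$\mathcal E(N,l):=\inf_{\text{methods}}\ \sup\ \frac{1-\gamma}M\,D(\hat x,x^\dagger),$$

*where the supremum runs over all problems satisfying (H1)–(H3) and all choices of minimizers.*

Dividing $F_j$ and $y_j^\delta$ by $\delta_j$, and $J$ by $M$, we assume from now on that $\delta_j=M=1$. After enlarging $\beta$, we may assume that it lies in the simplex

$$\Sigma:=\{b\in[0,\infty)^l:|b|=1\},\qquad |b|:=\sum_jb_j.$$

We write $r_j(x):=\|F_j(x)-y_j^\delta\|$, $r^k:=r(x_k)$, $v(\lambda):=\min T_\lambda$ and $\mathbf 1:=(1,\dots,1)$. From (3) and (H1) we obtain

$$(1-\gamma)D(x,x^\dagger)\le J(x)-J(x^\dagger)+1+\langle\beta,r(x)\rangle,\qquad v(\lambda)\le J(x^\dagger)+|\lambda|. \tag{6}$$

Hence $(1-\gamma)D(x_k,x^\dagger)\le g_k(\beta)$, where the computable affine function $g_k$ is defined and estimated by

$$g_k(b):=1+\sum_j\lambda_j^k\big(1-(r_j^k)^2\big)+\langle b,r^k\rangle\ \le\ 1+\sum_j\Big(\lambda_j^k+\frac{b_j^2}{4\lambda_j^k}\Big). \tag{7}$$

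For $b=\beta$ the right-hand side is Hein's estimate [9, (18)]. We keep the affine bounds because they can be combined without knowing $\beta$.

**Lemma 2.1** *Let $g_1,\dots,g_m$ be affine functions with $(1-\gamma)D(x_k,x^\dagger)\le g_k(\beta)$ and $\max_{b\in\Sigma}\min_kg_k(b)\le L$. Then a linear program in the $g_k$ yields a convex combination $\hat x$ of the $x_k$ with $(1-\gamma)D(\hat x,x^\dagger)\le L$.*

Proof. The minimax theorem gives convex weights $a_k$ with $\sum_ka_kg_k\le L$ on $\Sigma$. Put $\hat x=\sum_ka_kx_k$ and use the convexity of $D(\cdot,x^\dagger)$. ■

For $J=\|\cdot\|^2$ in a Hilbert space we have

$$\sum_ka_k\|x_k-x^\dagger\|^2=\|\hat x-x^\dagger\|^2+\sum_ka_k\|x_k-\hat x\|^2.$$

So the $x_k$ nearest to $\hat x$ satisfies the bound with $2L$. In this case our algorithms also give parameter choice rules in the usual sense.

All examples below are finite-dimensional and use $J=\|\cdot\|^2$. They become ill-posed, with the same lower bounds, if $F_j(x)$ is replaced by $(F_j(x),Az)$. Here $A$ is compact and injective on $\ell^2$, and the new components of the solution and the data are zero.

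## 3 Lower bounds

Following the resisting-oracle idea of [14], we build the operators while the method runs. The first lemma reduces this to a construction of residual vectors. Put $Q_k(s):=\sum_j\lambda_j^ks_j^2$.

**Lemma 3.1** *Let $L\ge1$. Suppose that to every sequence of positive weight vectors $\lambda^1,\dots,\lambda^N$ one can assign $s^1,\dots,s^N\in[0,\infty)^l$, with $s^k$ depending only on $\lambda^1,\dots,\lambda^k$, such that*

*(i) $Q_k(s^k)<Q_k(\mathbf 1)$, and $Q_k(s^k)<Q_k(s^m)$ for $m>k$;*

*(ii) some $\beta\in\Sigma$ satisfies $1+\langle\beta,s^k\rangle\ge L$ for all $k$.*

*Then $\mathcal E(N,l)\ge L$. This holds already for $\mathcal D=\mathcal X=\mathbb R^2$, $J=\|\cdot\|^2$ and $C^\infty$ operators with values in $\mathbb R^4$.*

Proof. We first fix the geometry, independently of the method. Let $\omega>0$ with $(1-\gamma)\omega^2<L$. On a circle of large radius $H$ about the origin take the nodes $p_\pm=(\sqrt{H^2-\omega^2},\pm\omega)$. Take further distinct nodes $p_1,\dots,p_N$ on this circle, so close to $(H,0)$ that $(1-\gamma)\|p_k-p_\pm\|^2<L$.

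The solution will be $x^\dagger=p_\sigma$ for a sign $\sigma$. Condition (3) then reads

$$\Gamma_\sigma(x):=2|\langle p_\sigma,x-p_\sigma\rangle|-\gamma\|x-p_\sigma\|^2\le\sum_j\beta_j\|F_j(x)-F_j(p_\sigma)\|. \tag{8}$$

On the circle, $\Gamma_\sigma(x)=(1-\gamma)\|x-p_\sigma\|^2$. We can therefore choose $h>0$ such that the closed $2h$-discs about the nodes are disjoint and, for both signs, $\Gamma_\sigma\le L$ on the $h$-discs about $p_1,\dots,p_N$ and $\Gamma_\sigma\le4L$ on the $h$-disc about $p_{-\sigma}$.

Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,h]$ and to $0$ on $[2h,\infty)$. For each node $p$ put $\varphi_p(x)=\varphi(\|x-p\|)$, and define

$$G(x):=\Big(\sum_p\varphi_p(x)(x-p),\ \Big(1-\sum_p\varphi_p(x)\Big)\sqrt{1+\|x\|^2}\Big)\in\mathbb R^3.$$

This map vanishes only at the nodes and grows linearly at infinity. On the $h$-disc about $p$ its norm is $\|x-p\|$. Since $\Gamma_\sigma(x)\le2H\|x-p_\sigma\|$, there is a constant $K$ such that, for both signs, $\Gamma_\sigma\le K\|G\|$ outside the $h$-discs about the nodes other than $p_\sigma$.

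Now set $y_j^\delta=0$ and

$$F_j(x):=\Big(\sum_p\varphi_p(x)s_j(p),\ KG(x)\Big),\qquad s(p_k)=s^k,\quad s(p_\sigma)=-\mathbf 1,\quad s(p_{-\sigma})=4L\mathbf 1.$$

Conditions (H1) and (H2) hold. The right-hand side of (8) is at least $K\|G\|$ everywhere. It is at least $4L$ on the $h$-disc about $p_{-\sigma}$, and by (ii) at least $L$ on the $h$-disc about each $p_k$. This proves (H3).

Let $Z_k$ be the closed set on which $\varphi_p=0$ for all $p\in\{p_{k+1},\dots,p_N,p_+,p_-\}$. On $Z_k$ the operators depend only on $s^1,\dots,s^k$. So we can answer step $k$ with a minimizer over $Z_k$ of

$$T_{\lambda^k}(x)=\|x\|^2+|\lambda^k|K^2\|G(x)\|^2+\sum_p\varphi_p(x)^2Q_k(s(p)).$$

This answer is a global minimizer for the completed problem. Indeed, suppose $\varphi_p(x)>0$ for one of the excluded nodes $p$. Apply to $x$ the rotation about the origin that takes $p$ to $p_k$. The first two terms do not change, and the third decreases strictly by (i). Hence all global minimizers lie in $Z_k$.

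The answers, and therefore $\hat x$, do not depend on $\sigma$. For one sign we have $\|\hat x-p_\sigma\|\ge\omega$. Letting $(1-\gamma)\omega^2$ tend to $L$ completes the proof. ■

**Theorem 3.1** *We have $\mathcal E(N,l)\ge2$ for all $N$. If $N<l$ and $0\le a<1$, then*

$$\mathcal E(N,l)\ge2+\frac{1-a}{q^N-1},\qquad q:=\frac{\rho-a}{\rho-1},\quad \rho:=\sqrt{1+(1-a^2)(l-N)}. \tag{9}$$

Proof. For the first claim apply Lemma 3.1 with $s^k=a_k\mathbf 1$, where $0<a_1<\dots<a_N<1$, and let $a_1\to1$.

For the second, replace $l-N$ in the definition of $\rho$ by a real number $n\in(0,l-N)$. Start with $U_0=\{1,\dots,l\}$. In step $k$ choose $i_k\in U_{k-1}$ with the smallest weight $\lambda^k_{i_k}$, put $U_k=U_{k-1}\setminus\{i_k\}$, and define

$$s_j^k:=\begin{cases}1,&j\in\{i_1,\dots,i_{k-1}\},\\ \rho,&j=i_k,\\ a,&j\in U_k.\end{cases}$$

Then

$$Q_k(s^m)-Q_k(\mathbf 1)=(1-a^2)\Big(n\lambda_{i_m}^k-\sum_{j\in U_m}\lambda_j^k\Big).$$

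For $m=k$ this is negative, because $U_k$ has more than $n$ elements. For $m>k$ it is strictly larger than for $m=k$, because $\lambda_{i_m}^k\ge\lambda_{i_k}^k$ and $U_m\subsetneq U_k$. This gives (i).

Define $\beta\in\Sigma$ by $\beta_{i_k}=(q-1)q^{N-k}/(q^N-1)$ and $\beta_j=0$ on $U_N$. Since $(\rho-1)(q-1)=1-a$,

$$\langle\beta,s^k\rangle=1+(\rho-1)\beta_{i_k}-(1-a)\frac{q^{N-k}-1}{q^N-1}=1+\frac{1-a}{q^N-1}.$$

Apply Lemma 3.1 and let $n\to l-N$. ■

**Remark 3.1** *Condition (i) does not change when $\lambda^k$ is scaled. So the theorem remains true if step $k$ delivers minimizers for all multiples $t\lambda^k$, $t>0$. For $N=1$ and $a=0$ the bound (9) equals $1+\sqrt l$. Thus, if the ratios of the weights are fixed in advance, no choice of the remaining scalar parameter guarantees a smaller value.*

## 4 An algorithm with matching error bounds

The algorithm keeps those candidates $b$ for $\beta$ for which no minimizer is yet known to be accurate. It takes the next weights from the most evenly spread candidate. This design comes from totally corrective boosting [15], and square-root potentials are known from online learning [2]. For $\mu\ge0$ we use

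$$\Psi_\mu(w):=\sum_j\sqrt{w_j}-\mu\sum_jw_j\log w_j,$$

together with

$$d(w',w):=\sum_j\frac{\big(\sqrt{w_j'}-\sqrt{w_j}\big)^2}{2\sqrt{w_j}},\qquad \mathrm{KL}(w',w):=\sum_jw_j'\log\frac{w_j'}{w_j}.$$

**Lemma 4.1** *Let $B\subseteq\Sigma$ be closed and convex and contain a vector with positive entries. Then the maximizer $w$ of $\Psi_\mu$ on $B$ has positive entries, and every $w'\in B$ satisfies*

$$\Psi_\mu(w)-\Psi_\mu(w')\ge d(w',w)+\mu\,\mathrm{KL}(w',w), \tag{10}$$

$$\Big(\sum_j\frac{(w_j')^2}{w_j}-1\Big)^{1/2}\le2d(w',w)+2\sqrt{\mathrm{KL}(w',w)}. \tag{11}$$

Proof. Positivity follows from the infinite slope of the square root at zero. The right-hand side of (10) equals

$$\Psi_\mu(w)-\Psi_\mu(w')+\langle\nabla\Psi_\mu(w),w'-w\rangle,$$

and the last term is nonpositive by optimality.

For (11) put $h_j=\sqrt{w_j'}-\sqrt{w_j}$. The left-hand side is the Euclidean norm of the vector with entries

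$$\frac{w_j'-w_j}{\sqrt{w_j}}=\frac{h_j^2}{\sqrt{w_j}}+2h_j.$$

It is therefore at most $2d(w',w)+2\|h\|_2$. Finally, $-\log t\ge1-t$ gives $\mathrm{KL}(w',w)\ge2-2\sum_j\sqrt{w_jw_j'}=\|h\|_2^2$. ■

For a parameter $0<\vartheta\le1$ define

$$S:=\sqrt l\,\big(1-\sqrt{1-\vartheta}\big)+\sqrt{\vartheta N\log l},\qquad \tau:=\frac1\vartheta\sqrt{1+\frac{4S^2}{N^2}},\qquad \mu:=\frac12\sqrt{\frac N{\vartheta\log l}},$$

and $w(b):=\vartheta b+(1-\vartheta)\mathbf 1/l$.

**Algorithm A**

1. Set $B_0=\Sigma$ and $k=1$.
2. Let $b^k$ maximize $\Psi_\mu(w(b))$ over $B_{k-1}$, and put $w^k=w(b^k)$.
3. Solve (2) with $\lambda^k=\tau w^k/2$ and form $g_k$ by (7).
4. If $\max_{b\in\Sigma}\min_{m\le k}g_m(b)\le1+\tau$, return $\hat x$ from Lemma 2.1.
5. Otherwise set $B_k=\{b\in B_{k-1}:g_k(b)\ge1+\tau\}$, increase $k$ and go to 2.

Apart from step 3, only convex problems in finitely many variables have to be solved.

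**Theorem 4.1** *Under (H1)–(H3), Algorithm A stops after at most $N$ minimizations. Hence $\mathcal E(N,l)\le1+\tau$.*

Proof. Suppose that the test in step 4 fails for $k=1,\dots,N$. Then each $B_k$ contains a nonempty relatively open subset of $\Sigma$. So Lemma 4.1 applies to the sets $w(B_k)$, and $w^1,\dots,w^{N+1}$ are defined and positive. From (7) and $b^{k+1}\le w^{k+1}/\vartheta$ we get

$$1+\tau\le g_k(b^{k+1})\le1+\frac\tau2+\frac1{2\tau\vartheta^2}\sum_j\frac{(w_j^{k+1})^2}{w_j^k}.$$

The last sum is therefore at least $\tau^2\vartheta^2=1+4S^2/N^2$. Now (11), the inequality $\sqrt t\le\mu t+1/(4\mu)$ and (10) give

$$\frac SN\le\Psi_\mu(w^k)-\Psi_\mu(w^{k+1})+\frac1{4\mu}. \tag{12}$$

We have $\Psi_\mu(w^1)\le\sqrt l+\mu\log l$. By monotonicity of the square root and concavity of the entropy,

$$\Psi_\mu(w(b))>\sqrt{l(1-\vartheta)}+\mu(1-\vartheta)\log l,\qquad b\in\Sigma.$$

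Summing (12) over $k$ yields the contradiction

$$S<\sqrt l\,\big(1-\sqrt{1-\vartheta}\big)+\mu\vartheta\log l+\frac N{4\mu}=S.\qquad ■$$

Combining the two theorems gives the main result.

**Theorem 4.2** *For the methods and problems of Definition 2.1 the following hold.*

*(a) $\mathcal E(1,l)=1+\sqrt l$, and for all $N\ge1$,*

$$\max\{2,\sqrt l/N\}\le\mathcal E(N,l)\le3\big(1+\sqrt l/N\big).$$

*(b) If $N/\sqrt l\to0$, then $\mathcal E(N,l)=(1+o(1))\sqrt l/N$.*

*(c) If $N/\sqrt l\to\infty$ and $N(\log l)/l\to0$, then*

$$(0.647-o(1))\frac l{N^2}\le\frac{\mathcal E(N,l)}2-1\le(1+o(1))\frac l{N^2}.$$

Proof. (a) With $\lambda_j=1/(2\sqrt l)$, estimate (7) gives $\mathcal E(1,l)\le1+\sqrt l$. The reverse inequality is (9) with $a=0$.

For $N<l$ take again $a=0$. Then $q^N\le\exp(N/(\rho-1))$ and $\rho\ge\sqrt l-(N-1)$. Since $1/(e^y-1)\ge1/y-1/2$ for $y>0$, we obtain $\mathcal E(N,l)\ge1/2+\sqrt l/N$. For $N\ge l$ the lower bound $2$ suffices.

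Theorem 4.1 with $\vartheta=1$ gives

$$\mathcal E(N,l)\le1+\sqrt{1+4\big(\sqrt l+\sqrt{N\log l}\big)^2/N^2}. \tag{13}$$

The upper bound in (a) follows because $2\sqrt{(\log l)/N}\le1+\sqrt l/N$.

(b) Choose $\vartheta=(N/\sqrt l)^{1/2}\to0$. Then

$$\tau\le\frac1\vartheta+\frac{2S}{\vartheta N}=\frac{\sqrt l}N\left(\vartheta+\frac2{1+\sqrt{1-\vartheta}}+2\sqrt{\frac{\vartheta\log l}{\sqrt l}}\right),$$

and the bracket tends to $1$. The lower bound is contained in (a).

(c) The upper bound follows from (13) and $\sqrt{1+4t}\le1+2t$. In (9) choose $1-a=2y^2l/N^2$ with $y=8/5$. Then $\rho\sim2yl/N\to\infty$ and $q^N\to e^y$. It remains to note that $y^2/(e^y-1)>0.647$. ■

## 5 Results under a tangential cone condition

The operators of Section 3 are strongly nonlinear. We now add the condition of [8], whose version at $x^\dagger$ is used in [9, Lemma 3.2].

(H4) $\mathcal D$ is convex, the $\mathcal Y_j$ are Hilbert spaces, and the $F_j$ are Fréchet-differentiable with

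$$\|F_j(x')-F_j(x)-F_j'(x)(x'-x)\|\le\eta\|F_j(x')-F_j(x)\|,\qquad x,x'\in\mathcal D.$$

Let $\mathcal E_\eta(N,l)$ be defined like $\mathcal E(N,l)$, for problems satisfying (H1)–(H4) and methods that know $\eta$.

**Theorem 5.1** *For $0\le\eta\le1/2$, $N\ge1$ and $l\ge2$,*

$$\frac{1-\gamma}{48}\,\Theta\le\mathcal E_\eta(N,l)\le2000\,\Theta,\qquad \Theta:=1+\frac{\eta\sqrt l}N+\sqrt{\frac l{N^3}}.$$

We have not optimized the constants. The upper bound rests on a nonlinear version of the energy estimate in [4] and [5, Lemma 4.3]. Its error term is quadratic in $\eta$.

**Lemma 5.1** *Assume (H2) and (H4) with $\eta\le1/2$. Let $x$ minimize $T_\lambda$, put $r=r(x)$, and let $\lambda'\ge\lambda$ componentwise. Then*

$$v(\lambda')\ge v(\lambda)+\sum_j\lambda_jr_j^2\Big[(1-\eta)^2\Big(1-\frac{\lambda_j}{\lambda_j'}\Big)-\eta^2\Big].$$

Proof. Let $x'\in\mathcal D$ and $t_j=\|F_j(x')-F_j(x)\|$. Optimality of $x$ and convexity of $J$ give

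$$J(x')-J(x)+2\sum_j\lambda_j\langle F_j(x)-y_j^\delta,F_j'(x)(x'-x)\rangle\ge0.$$

By (H4) it follows that $T_\lambda(x')\ge v(\lambda)+\sum_j\lambda_j(t_j^2-2\eta r_jt_j)$. Hence

$$T_{\lambda'}(x')\ge v(\lambda)+\sum_j\Big[\lambda_j(t_j-\eta r_j)^2+(\lambda_j'-\lambda_j)r_j(x')^2-\eta^2\lambda_jr_j^2\Big].$$

We have $(t_j-\eta r_j)+r_j(x')\ge(1-\eta)r_j$. By the Cauchy–Schwarz inequality, the first two terms in the bracket sum to at least $\lambda_j(1-\lambda_j/\lambda_j')(1-\eta)^2r_j^2$. ■

For $\eta\le1/4$ put

$$n:=\min\{N,\lfloor(4\eta)^{-2}\rfloor\},\qquad R:=\lfloor N/n\rfloor,\qquad \tau:=20+\frac{48\sqrt l}{Rn^{3/2}},$$

where $n=N$ if $\eta=0$. The next algorithm works in rounds of $n$ minimizations. Within a round it uses a thresholded update like that of [5], with a threshold that changes from step to step.

**Algorithm B**

1. Set $B=\Sigma$.
2. Let $w$ maximize $\Psi_0$ on $B$, and set $\lambda^1=\tau w$.
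3. For $k=1,\dots,n$ solve (2) with $\lambda^k$. If $r^k=0$, return $x_k$. Otherwise set
$$q_j^k=\max\{1,r_j^k/\theta_k\},\qquad \lambda_j^{k+1}=\lambda_j^k(q_j^k)^2,$$
with $\theta_k>0$ chosen so that $|\lambda^{k+1}|=|\lambda^k|+\tau/n$.
4. Put $A_k=\tau+\frac\tau{4n}\sum_{m=k}^n\theta_m^2$. For $k\le n$ store $x_k$ and $\tilde g_k(b)=1+3\tau-A_k+\langle b,r^k\rangle$.
5. If the functions stored in all rounds satisfy $\max_{b\in\Sigma}\min\tilde g(b)\le1+3\tau$, return $\hat x$ from Lemma 2.1. Otherwise add the constraints $\tilde g_k(b)\ge1+3\tau$ to $B$ and go to 2.

Proof of Theorem 5.1, upper bound. For $\eta>1/4$ use Theorem 4.2 (a). Let $\eta\le1/4$. The numbers $\theta_k$ exist by continuity, and all weight vectors satisfy $|\lambda^k|\le2\tau$. If $r^k=0$, then (7) bounds the error by $1+2\tau$.

In all other steps,

$$\lambda_j^k(r_j^k)^2\Big(1-\frac{\lambda_j^k}{\lambda_j^{k+1}}\Big)=\theta_k^2(\lambda_j^{k+1}-\lambda_j^k),\qquad \sum_j\lambda_j^k(r_j^k)^2\le2\tau\theta_k^2.$$

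Since $n\eta^2\le1/16$, Lemma 5.1 gives $v(\lambda^{k+1})\ge v(\lambda^k)+\tau\theta_k^2/(4n)$. Consequently

$$J(x_k)\le v(\lambda^k)\le v(\lambda^{n+1})-(A_k-\tau)\le J(x^\dagger)+3\tau-A_k.$$

By (6), $(1-\gamma)D(x_k,x^\dagger)\le\tilde g_k(\beta)$. So the output of step 5 has error at most $1+3\tau$.

It remains to count the rounds. Suppose that a round does not stop, and let $b\in\Sigma$ satisfy its new constraints. Then $\theta_k\langle b,q^k\rangle\ge\langle b,r^k\rangle\ge A_k$. With $A_{n+1}=\tau$ this gives

$$\frac1n\sum_k\langle b,q^k\rangle^{-2}\le\frac4\tau\sum_k\frac{A_k-A_{k+1}}{A_k^2}\le\frac4\tau\sum_k\Big(\frac1{A_{k+1}}-\frac1{A_k}\Big)\le\frac4{\tau^2}.$$

By Jensen's inequality, $\bar q:=\frac1n\sum_kq^k$ satisfies $\langle b,\bar q\rangle\ge\tau/2$.

On the other hand,

$$\langle w,\bar q\rangle\le2,\qquad \bar q_j\le2+\frac3{\sqrt{n^3w_j}}. \tag{14}$$

The first estimate follows from $\tau w_jq_j^k\le\lambda_j^{k+1}$. For the second, note that $q_j^k>2$ implies $(q_j^k)^2\le4\tau/(3n\lambda_j^k)$. At the $i$-th such step we have $\lambda_j^k\ge4^{i-1}\tau w_j$. So these values $q_j^k$ sum to at most $3/\sqrt{nw_j}$.

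By (14), the indices with $b_j\le4w_j$ contribute at most $8$ to $\langle b,\bar q\rangle$. For every other index, the $j$-th term of $d(b,w)$ is at least $b_j/(8\sqrt{w_j})$. Thus

$$\frac\tau2\le\langle b,\bar q\rangle\le10+24\,n^{-3/2}d(b,w),$$

which means $d(b,w)\ge\sqrt l/R$.

As in Theorem 4.1, the set $B$ contains a positive vector as long as the algorithm runs. By (10), each round that does not stop lowers $\max_B\Psi_0$ by at least $\sqrt l/R$. Since $1\le\Psi_0\le\sqrt l$, there are at most $R$ rounds. Finally, $N/2\le Rn\le N$ and $n^{-1/2}\le N^{-1/2}+6\eta$, so $1+3\tau\le2000\,\Theta$. ■

Proof of Theorem 5.1, lower bound. We give problems that satisfy (3) even with $\gamma=0$ and force $\|\hat x-x^\dagger\|^2$ to be at least

$$\frac12,\qquad \frac{\eta\sqrt l}{34N},\qquad \frac1{12}\sqrt{\frac l{N^3}}, \tag{15}$$

respectively. This suffices because $2+34+12=48$.

For the first value take $\mathcal D=\mathbb R$, $F_j(x)=\sqrt2\,x$, $y_j^\delta=0$ and $x^\dagger=\pm1/\sqrt2$. The third value is treated in the appendix. For the second we may assume $\eta>0$ and $N\le l/2$, since otherwise it is below $1/2$. Put

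$$\kappa:=\eta/6,\qquad \rho:=\kappa\sqrt{l/2}. \tag{16}$$

Let $e_1,\dots,e_N,e_+,e_-$ be an orthonormal basis of $\mathcal X=\mathbb R^{N+2}$. Choose $h,\omega>0$ with $\omega^2+Nh^2=\rho/(2N)$. Let $\mathcal D$ be the simplex with the linearly independent vertices

$$p_k=h(e_1+\dots+e_k),\quad 1\le k\le N,\qquad p_\pm=p_N+\omega e_\pm.$$

Denote the barycentric coordinates of $x$ by $u=(u_1,\dots,u_N,u_+,u_-)$. They depend linearly on $x$. Set $x^\dagger=p_\sigma$ and $y_j^\delta=0$. Choose the indices $i_k$ as in the proof of Theorem 3.1, and define

$$F_j(x):=\Big(\kappa u,\ \Big(1-\kappa^2\|u\|^2-\kappa^2\sum_{m=1}^Nu_m^2\Big)^{1/2},\ f_j(u)\Big).$$

Here $f_{i_k}=\rho u_k$ for $k<N$, $f_{i_N}=\rho(u_N+u_{-\sigma})$, and $f_j=0$ for all other $j$.

We have $\|F_j(x^\dagger)\|=1$, so (H1) holds, and (H2) is clear. Only the middle component is nonlinear, and its gradient in $u$ has norm at most $3\kappa^2$ on $\mathcal D$. The remainder in (H4) is therefore at most $6\kappa^2\|u'-u\|\le\eta\|F_j(x')-F_j(x)\|$. Every vertex $p$ satisfies $0\le\langle p_\sigma,p\rangle\le\|p_\sigma\|^2=\rho/(2N)$, so

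$$2|\langle x^\dagger,x-x^\dagger\rangle|\le\frac\rho N(1-u_\sigma)=\frac1N\sum_kf_{i_k}(u).$$

All $f_j$ vanish at $x^\dagger$. Hence (H3) holds with $\beta_{i_k}=1/N$.

Consider step $k$ and put $c_m=\rho^2\lambda_{i_m}^k-\kappa^2|\lambda^k|$. The data term of $T_{\lambda^k}$ is at least $|\lambda^k|+\sum_{m=1}^Nc_mu_m^2$, with equality if $u_+=u_-=0$. Since $\lambda_{i_k}^k\le2|\lambda^k|/l$, we have $c_k\le0$. Also $c_m\ge c_k$ for $m\ge k$. Therefore

$$\sum_{m=k}^Nc_mu_m^2\ge c_k(u_k+\dots+u_N+u_++u_-)^2.$$

So moving all mass from $p_{k+1},\dots,p_N,p_\pm$ to $p_k$ does not increase the data term. If there is such mass, the move strictly decreases $\|x\|$, because it keeps the first $k$ coordinates of $x$ and deletes the others.

All minimizers in step $k$ thus lie in the convex hull of $p_1,\dots,p_k$. There the operators depend only on $i_1,\dots,i_k$. The answers can therefore be given before the later indices and $\sigma$ are chosen. Since $\|p_+-p_-\|^2=2\omega^2$, one sign gives $\|\hat x-x^\dagger\|^2\ge\omega^2/2$. As $h\to0$ this tends to $\rho/(4N)>\eta\sqrt l/(34N)$. ■

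## 6 An example for the multiplier iteration

The iteration (5) is interpreted in [9] as a discrepancy principle. It seeks a Tikhonov minimizer whose residuals are all within their noise levels. For one nonlinear operator it is known that a prescribed discrepancy need not be attained, see [1]. With many data sets, even a small cone constant does not bring the residuals close to the noise levels.

**Proposition 6.1** *Let $0<\eta\le1/2$ and $l>(17/\eta)^2$. There is a problem satisfying (H1)–(H4) such that every minimizer $x$ of every $T_\lambda$ with positive weights has*

$$\max_jr_j(x)\ge\eta\sqrt l/17>1.$$

*For this problem the pairs of minimizers and weights generated by (5) do not converge, for any $\nu>0$ and any positive initial weights.*

Proof. Take $\kappa$ and $\rho$ from (16), so that $\rho/2>\eta\sqrt l/17>1$. Let $\mathcal D\subset\mathbb R\times\mathbb R^l$ consist of the points $x=(t,u/\sqrt l)$ with $0\le t\le1$, $u\ge0$ and $|u|\le1$. Put $x^\dagger=(1,0)$, $y_j^\delta=0$ and

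$$F_j(x):=\Big(\kappa u,\ \sqrt{1-2\kappa^2\|u\|^2},\ \rho u_j,\ \rho(1-t)\Big).$$

Conditions (H1), (H2) and (H4) follow as above. The last component gives (H3), because $\rho>2$. We have

$$T_\lambda(x)=t^2+|\lambda|\big(1+\rho^2(1-t)^2\big)+\sum_j\Big(\frac1l+\rho^2\lambda_j-\kappa^2|\lambda|\Big)u_j^2.$$

If $\rho^2|\lambda|\le1$, every minimizer has $1-t=1/(1+\rho^2|\lambda|)\ge1/2$, so $r_j\ge\rho/2$. Otherwise the smallest coefficient in the sum is at most $(1-\rho^2|\lambda|)/l<0$. Then $u$ is a coordinate vector and some $r_j\ge\rho$.

If the minimizers in (5) converged, their limit would have $r_j>1$ for some $j$. The corresponding weight would then tend to infinity. ■

Algorithms A and B are not affected, since their stopping tests do not ask for a single minimizer with small residuals.

## 7 Conclusions

Under the source condition (3), fixing the ratios of the weights in advance costs exactly the factor $(1+\sqrt l)/2$ in the worst-case error bound. Adapting the weights reduces this factor to a constant, and order $\sqrt l$ Tikhonov minimizations are necessary and sufficient for that. Under (H4) the order becomes $l^{1/3}+\eta\sqrt l$, so the nonlinearity dominates the cost once $\eta$ exceeds $l^{-1/6}$.

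We have not determined the constant in Theorem 4.2 (c), nor the order of $\mathcal E(N,l)-2$ for $N$ beyond $l/\log l$. The lower bounds concern the methods of Definition 2.1. They do not cover randomized methods, or methods that evaluate the operators at other points, such as the Gauß–Newton variant in [9].

## A The third bound in (15)

This bound exceeds the order of the second one only for $N<\eta^{-2}$. It is obtained with linear operators, by a chain of the kind used for first-order methods [14]. We may assume $l\ge4N$, since otherwise the value is below $1/2$.

Put $n=\lfloor(l-1)/N\rfloor$ and $\rho=\frac12\sqrt{n-1}$. Choose disjoint sets $I_1,\dots,I_N\subset\{1,\dots,l-1\}$ of size $n$. In $\mathcal D=\mathbb R^{N+1}$ let

$$x^\dagger=(h,\dots,h,\sigma\omega),\qquad h,\omega>0,\qquad \|x^\dagger\|^2=\frac\rho{2(N+1)}.$$

Let $z_0,\dots,z_N$ be the coordinates of $x$, each divided by the corresponding coordinate of $x^\dagger$. Set $F_l(x)=\rho z_0$ and $y_l^\delta=\rho$. All other data are zero.

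In step $k$ choose $i_k\in I_k$ with the smallest weight, and define

$$F_{i_k}(x)=\rho(z_k-z_{k-1}),\qquad F_j(x)=\frac{t_k}2(z_k+z_{k-1}),\quad j\in I_k\setminus\{i_k\},$$

where

$$t_k^2=\frac{(n-1)\lambda_{i_k}^k}{\sum_{j\in I_k\setminus\{i_k\}}\lambda_j^k}\le1.$$

The remaining operators are zero. Then (H1), (H2) and (H4) hold. Telescoping gives

$$2|\langle x^\dagger,x-x^\dagger\rangle|\le\frac\rho{N+1}\max_k|z_k-1|\le\frac1{N+1}\sum_{j\in\{l,i_1,\dots,i_N\}}|F_j(x)-F_j(x^\dagger)|,$$

which is (H3).

The choice of $t_k$ cancels the product $z_{k-1}z_k$ in $T_{\lambda^k}$. So this functional is the sum of a function of $z_0,\dots,z_{k-1}$ and a positive definite quadratic form in $z_k,\dots,z_N$. Its minimizer has $z_k=\dots=z_N=0$. Neither the minimizer nor its images depend on later choices or on $\sigma$.

For one sign, $\|\hat x-x^\dagger\|^2\ge\omega^2$. Since $n-1\ge l/(2N)$, as $h\to0$ we obtain

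$$\omega^2\to\frac{\sqrt{n-1}}{4(N+1)}>\frac1{12}\sqrt{\frac l{N^3}}.\qquad ■$$

## References

[1] Anzengruber, S.W.; Ramlau, R.: *Morozov's discrepancy principle for Tikhonov-type functionals with nonlinear operators.* Inverse Problems 26, 025001 (2010).

[2] Audibert, J.-Y.; Bubeck, S.: *Minimax policies for adversarial and stochastic bandits.* Proc. COLT (2009).

[3] Chen, R.S.; Lucier, B.; Singer, Y.; Syrgkanis, V.: *Robust optimization for non-convex objectives.* Advances in Neural Information Processing Systems 30 (2017).

[4] Christiano, P.; Kelner, J.A.; Mądry, A.; Spielman, D.A.; Teng, S.-H.: *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs.* Proc. STOC (2011).

[5] Ene, A.; Vladu, A.: *Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares.* arXiv:1902.06391 (2019).

[6] Gerhards, C.; Pereverzyev Jr., S.; Tkachenko, P.: *A parameter choice strategy for the inversion of multiple observations.* arXiv:1507.02076 (2015).

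[7] Grasmair, M.; Haltmeier, M.; Scherzer, O.: *The residual method for regularizing ill-posed problems.* arXiv:0905.1187 (2009).

[8] Hanke, M.; Neubauer, A.; Scherzer, O.: *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems.* Numer. Math. 72, 21–37 (1995).

[9] Hein, T.: *Multi-parameter regularization – convergence and convergence rates results.* Preprint, September 24, 2007.

[10] Hofmann, B.: *Regularization for Applied Inverse and Ill-Posed Problems.* Teubner, Leipzig (1986).

[11] Hofmann, B.; Kaltenbacher, B.; Pöschl, C.; Scherzer, O.: *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators.* Inverse Problems 23, 987–1010 (2007).

[12] Holler, M.; Huber, R.; Knoll, F.: *Coupled regularization with multiple data discrepancies.* arXiv:1711.11512 (2017).

[13] Manoj, N.S.; Patel, K.K.: *Distributionally robust linear regression with block Lewis weights.* arXiv:2607.00252 (2026).

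[14] Nemirovsky, A.S.; Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).

[15] Warmuth, M.K.; Liao, J.; Rätsch, G.: *Totally corrective boosting algorithms that maximize the margin.* Proc. ICML (2006).
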